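# The Power of Out-of-Sample Landmarks for the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates a kernel matrix using a few landmark points. If the landmarks are data points, their number must grow with the sample size to keep the Frobenius error within a constant factor of the best rank-$k$ error. We determine exactly what is gained by placing them freely, for every continuous radial kernel valid in all dimensions and every Schatten norm. For the Gaussian kernel, a number of landmarks depending only on $k$ and $\varepsilon$ achieves the Frobenius factor
$$\sqrt{(5\sqrt5-9)/2}+\varepsilon=1.0441\ldots+\varepsilon$$
on every data set, in every dimension and at every bandwidth. This constant is optimal. The optimal factor is $1$ in Schatten norms with $p<2$, and is infinite for $p>2$. For every other such kernel it is infinite as soon as $p>1$. We also show that quasi-polynomially many landmarks in $k/\varepsilon$ achieve the Frobenius factor $\sqrt2+\varepsilon$ for the Gaussian kernel.

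**Keywords:** low-rank approximation, Nyström method, landmark selection, Gaussian kernel

## 1. Introduction

Kernel methods on $n$ points require an $n\times n$ matrix, which is often too large to store. The Nyström method replaces it by a low-rank matrix built from $l\ll n$ landmarks (Williams and Seeger, 2000). Its accuracy depends on the landmarks, and its natural benchmark is the truncated singular value decomposition (SVD).

Kumar, Mohri and Talwalkar (2012) compared many selection schemes against this benchmark. The clear winner among their adaptive schemes was the $K$-means method of Zhang et al. (2008), the only one whose landmarks are not data points. Their error bounds concern sampled columns, and Wang and Zhang (2013) later showed that columns face a barrier: however they are chosen, the Frobenius error can exceed the optimum by a factor of order $\sqrt n/l$. This paper asks whether the barrier belongs to the Nyström method or only to column sampling. *With freely placed landmarks, whose number does not depend on the data, how close can the method come to the SVD?*

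We first prove lower bounds. For the Laplace, Matérn and rational quadratic kernels, and for all other non-Gaussian radial kernels valid in every dimension, the barrier survives free placement. For the Gaussian kernel, no bounded number of landmarks gives a constant factor in the spectral norm, or a factor below $1.0441\ldots$ in the Frobenius norm.

We then show that the Gaussian kernel does escape the Frobenius barrier. Its leading eigenfunctions are nearly captured by a subspace of input space spanned by a few weighted centroids. Placing landmarks in that subspace gives a constant factor with no assumption on the data or bandwidth.

Finally, we prove that $1.0441\ldots$ is the exact constant. Our upper bounds are existence results. They describe what the best landmark optimizer can achieve, and we do not claim that $K$-means attains them.

Section 2 gives notation and related work. Section 3 states the main theorems and proves the lower bounds. Section 4 constructs the centroid subspace, and Section 5 selects landmarks in it. Section 6 establishes the optimal constant.

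## 2. Preliminaries

For a symmetric positive semidefinite (SPSD) matrix $A$, let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be its eigenvalues, padded with zeros. Let $A_k$ be its best rank-$k$ approximation, and put $\delta_k(A)=\|A-A_k\|_F$. We write $\|A\|_2$ for the spectral norm and $\|A\|_{S_p}$ for the $\ell_p$ norm of the eigenvalues. The map $A\mapsto\|A_k\|_F$ obeys the triangle inequality. The entrywise product is $\circ$, and $C$ denotes absolute constants.

By Schoenberg (1938), the continuous radial kernels that are SPSD in every dimension and satisfy $\kappa(x,x)=1$ are
$$\kappa(x,y)=\int_{[0,\infty)}e^{-s|x-y|^2/2}\,d\rho(s),\tag{1}$$
with $\rho$ a probability measure. We exclude the constant kernel. The kernel is *Gaussian* if $\rho$ is a point mass, in which case we rescale the data so that $s=1$.

### 2.1 Nyström Method

Let $K_{ij}=\kappa(x_i,x_j)$, and let $Z=\{z_1,\dots,z_l\}$ be arbitrary landmarks. With $\mathbf C_{ij}=\kappa(x_i,z_j)$ and $\mathbf W_{ij}=\kappa(z_i,z_j)$, the Nyström approximation is
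$$\widetilde K_Z=\mathbf C\mathbf W^+\mathbf C^\top=\Phi^*P_Z\Phi.$$
Here the columns of $\Phi$ are the feature vectors $\phi(x_i)$, and $P_Z$ projects onto the closed span of $\{\phi(z):z\in Z\}$. Put $T=\Phi\Phi^*$. The residual $K-\widetilde K_Z$ has the same nonzero eigenvalues as $(I-P_Z)T(I-P_Z)$, and it decreases when landmarks are added. Since $0\preceq K-\widetilde K_Z\preceq K$, for finite $p$ we have
$$\|K-\widetilde K_Z\|_{S_p}^p\le\|(K-\widetilde K_Z)_k\|_{S_p}^p+\|K-K_k\|_{S_p}^p.\tag{2}$$

A *weighted Gaussian matrix* has entries $A_{ij}=b_ib_je^{-|x_i-x_j|^2/2}$ with $b_i>0$. The same definitions apply, with columns $b_i\phi(x_i)$. The *mass* of a set of points is $\sum b_i^2$. We use three elementary facts.

**Gluing.** If the points are split into groups, then $T$ is the sum of the operators of the groups. Pooling landmarks therefore gives spectral error at most the sum of the groups' spectral errors. By interlacing, each group's matrix has $\delta_k$ at most $\delta_k(A)$.

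**Projection.** Let $U$ be a linear subspace, and write $x_i=u_i+y_i$ with $u_i\in U$ and $y_i\perp U$. For $z\in U$ we have $\kappa(x_i,z)=e^{-|y_i|^2/2}\kappa(u_i,z)$, so $P_U\phi(x_i)=e^{-|y_i|^2/2}\phi(u_i)$. Thus $\widetilde A_U\preceq A$ is a weighted Gaussian matrix on the points $u_i$. For $Z\subset U$, the matrices $A$ and $\widetilde A_U$ have the same Nyström approximation.

**Locality.** Partition $\mathbb R^D$ into unit cubes. For each cube $c$,
$$\sum_{c'}\sup_{x\in c,\,y\in c'}e^{-|x-y|^2/2}\le\Big(1+2\sum_{j\ge0}e^{-j^2/2}\Big)^D\le5^D.\tag{3}$$

### 2.2 Related Work

Column selection gives relative error in the trace norm (Guruswami and Sinop, 2012; Gittens and Mahoney, 2016), and efficient schemes are known (Musco and Musco, 2017; Chen et al., 2025; Epperly, 2026). The corresponding Frobenius and spectral bounds involve the *sum* of the discarded eigenvalues. Wang and Zhang (2013) showed that this loss is unavoidable, using the matrix $(1-\beta)I+\beta\mathbf 1\mathbf 1^\top$. That matrix is the Gaussian kernel matrix of a regular simplex. Relative Frobenius error is possible if one abandons the form $\mathbf C\mathbf W^+\mathbf C^\top$ (Wang and Zhang, 2013; Musco and Woodruff, 2017).

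Out-of-sample landmarks have been chosen by clustering (Zhang et al., 2008), by variational optimization (Titsias, 2009), and by alignment with eigenfunctions (Schreiber, 2026). Approximation theory gives absolute error bounds that depend on the dimension and domain (Belkin, 2018). We know of no earlier relative Frobenius bound for Gaussian Nyström approximation that is independent of sample size, dimension and bandwidth.

Several tools below have antecedents elsewhere. We use the standard Fock-space description of Gaussian features (Folland, 1989). The rank-one case of Lemma 3 is related to tests for product and coherent quantum states (Harrow and Montanaro, 2013; Briët et al., 2026). Lemma 6 is in the spirit of displacement-rank bounds (Beckermann and Townsend, 2017). The counting step in Lemma 7 follows the approach of Kleitman and Winston (1982). Lemma 10 is a Hilbert-space analogue of the hypergraph decomposition of Elek and Szegedy (2012).

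## 3. Out-of-Sample Landmarks

The best factor attainable with a data-independent number of landmarks is
$$\Gamma_p(\kappa,k)=\lim_{l\to\infty}\ \sup_{x_1,\dots,x_n}\ \inf_{|Z|\le l}\frac{\|K-\widetilde K_Z\|_{S_p}}{\|K-K_k\|_{S_p}}.$$
The supremum is over all finite data sets, in all dimensions, with $\operatorname{rank}K>k$. Define
$$c_*=\max_{\lambda>0}\frac{(e^\lambda-1)^2}{e^{4\lambda}-e^{2\lambda}}=\Big(\frac{\sqrt5-1}{2}\Big)^5=0.0901\ldots\tag{4}$$
With $y=e^{-\lambda}$ the quotient is $y^2(1-y)/(1+y)$, which is largest when $y^2+y=1$.

**Theorem 1** *Let $\kappa$ be as in (1), and let $k\ge1$. If $\kappa$ is Gaussian, then*
$$\Gamma_p(\kappa,k)=\begin{cases}1,&1\le p<2,\\ \sqrt{1+c_*}=1.0441\ldots,&p=2,\\ \infty,&2<p\le\infty.\end{cases}$$
*Otherwise $\Gamma_1(\kappa,k)=1$, and $\Gamma_p(\kappa,k)=\infty$ for all $p>1$.*

The case $p=1$ is known. Our proof of the sharp Frobenius constant uses compactness and gives no explicit number of landmarks. The next theorem gives one, with a larger constant.

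**Theorem 2** *For every Gaussian kernel matrix $K$, every $k\ge1$ and every $\varepsilon\in(0,1]$, there is a set $Z$ of at most $\exp(C\log^3(2k/\varepsilon))$ landmarks with $\|(K-\widetilde K_Z)_k\|_F\le(1+\varepsilon)\delta_k(K)$. In particular,*
$$\|K-\widetilde K_Z\|_F\le(\sqrt2+\varepsilon)\|K-K_k\|_F.$$

Truncating $\widetilde K_Z$ to rank $k$ adds at most $\|K-K_k\|_{S_p}$ to the error, because $\widetilde K_Z\preceq K$. So the division between finite and infinite factors also holds for rank-$k$ outputs.

We now prove the lower bounds in Theorem 1. They allow landmarks in a space of higher dimension than the data.

### 3.1 Lower Bounds for General Kernels

Take $x_i=e_i\in\mathbb R^n$. Then $K=(1-\beta)I+\beta\mathbf 1\mathbf 1^\top$ with $0<\beta<1$, so $\|K-K_k\|_{S_p}=(1-\beta)(n-k)^{1/p}$. Weyl's inequality gives
$$\sigma_j(K-\widetilde K_Z)\ge\sigma_{j+l}(K).\tag{5}$$
Letting $n\to\infty$ shows that $\Gamma_p\ge1$ for every kernel.

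Suppose now that $\kappa$ is not Gaussian, so that $V=\operatorname{Var}_\rho(e^{-s/2})>0$. Let $\phi_s$ be a feature map for $e^{-s|x-y|^2/2}$. For some coefficients $c_j$ independent of $s$,
$$\frac{\mathbf 1^\top(K-\widetilde K_Z)\mathbf 1}{n^2}=\int\Delta_s^2\,d\rho(s),\qquad\Delta_s=\Big\|\frac1n\sum_i\phi_s(e_i)-\sum_jc_j\phi_s(z_j)\Big\|.$$
The vectors $\phi_s(e_i)-e^{-s/2}\phi_s(0)$ are orthogonal and have norm at most one. Their average therefore has norm at most $n^{-1/2}$.

Put $z_0=0$. The Gram matrix of the $\phi_s(z_j)$ is the entrywise square of the Gram matrix of some unit vectors $f_j\in\mathbb R^{l+1}$. Comparing Frobenius norm and trace, as in Vybíral (2020), gives
$$\Big\|\sum_{j=0}^la_j\phi_s(z_j)\Big\|=\Big\|\sum_{j=0}^la_jf_jf_j^\top\Big\|_F\ge\frac{|\sum_ja_j|}{\sqrt{l+1}}.$$
Hence $\Delta_s\ge|e^{-s/2}-\sum_jc_j|/\sqrt{l+1}-n^{-1/2}$. Taking $L^2(\rho)$ norms,
$$\|K-\widetilde K_Z\|_2^{1/2}\ge\sqrt{Vn/(l+1)}-1.$$
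The error grows linearly in $n$, so $\Gamma_p=\infty$ for $p>1$.

### 3.2 Lower Bounds for the Gaussian Kernel

Take the $n=2^d$ points of $\{\pm s\}^d$, where $s^4d=2\lambda$ and $\lambda$ attains (4). Fix $l$ and let $d\to\infty$. Rescale $K$ to have entries $e^{\langle x_i,x_j\rangle}/n$. Its eigenvalues are $\cosh(s^2)^{d-j}\sinh(s^2)^j$, with multiplicities $\binom dj$. Thus
$$\sigma_1\to e^\lambda,\qquad\sigma_2\to0,\qquad\delta_k(K)^2\to e^{4\lambda}-e^{2\lambda},$$
and consequently $\|K-K_k\|_{S_p}\to0$ for $p>2$.

Let $U=\operatorname{span}Z$, let $x$ be a uniform data point with projection $u$ on $U$, and let $g$ be standard Gaussian in $U$. Using $\cosh t\le e^{t^2/2}$,
$$\operatorname{tr}\widetilde K_Z\le\operatorname{tr}\widetilde K_U=\mathbb Ee^{|u|^2}=\mathbb Ee^{\sqrt2\langle g,x\rangle}\le\mathbb Ee^{s^2|g|^2}\le(1-2s^2)^{-l/2}\to1.$$
So $\sigma_1(K-\widetilde K_Z)\ge e^\lambda-1-o(1)$, uniformly in $Z$. This proves $\Gamma_p=\infty$ for $p>2$. Applying (5) to the remaining eigenvalues gives
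$$\|K-\widetilde K_Z\|_F^2\ge(e^\lambda-1)^2+e^{4\lambda}-e^{2\lambda}-o(1),$$
and hence $\Gamma_2\ge\sqrt{1+c_*}$.

## 4. Centroid Subspaces

From now on $\kappa$ is Gaussian. We use the feature map
$$\phi(x)=e^{-|x|^2/2}\big(x^{\otimes j}/\sqrt{j!}\big)_{j\ge0}\in\mathcal F(\mathbb R^d)=\bigoplus_{j\ge0}\operatorname{Sym}^j(\mathbb R^d).$$
For a subspace $U$ we have $\mathcal F(\mathbb R^d)=\mathcal F(U)\otimes\mathcal F(U^\perp)$ and $\phi(u+y)=\phi(u)\otimes\phi(y)$.

Fix an orthonormal basis $(w_r)$ of $U^\perp$. The annihilation operators $\partial_r$ satisfy
$$\partial_r\phi(x)=\langle w_r,x\rangle\phi(x),\qquad\partial_r\partial_{r'}^*-\partial_{r'}^*\partial_r=\mathbf 1_{r=r'}I.$$
The operator $N_U=\sum_r\partial_r^*\partial_r$ multiplies a tensor by its degree in $U^\perp$. Its kernel is the range of $P_U$, so $I-P_U\preceq N_U$. We apply these unbounded operators only to finite combinations of feature vectors, which lie in the domains of all their products.

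Let $v_s$ be orthonormal eigenvectors of a weighted Gaussian matrix $A$, with eigenvalues $\sigma_s$. For $\sigma_s>0$, let $\psi_s=\Phi v_s/\sqrt{\sigma_s}$ be the corresponding eigenvectors of $T$. The next lemma shows that the leading $\psi_s$ have low degree outside a small subspace.

**Lemma 3** *Suppose $U$ contains the weighted centroids $\sum_iv_s(i)v_t(i)x_i$ for all $s,t\le m$. Let $\mathcal I$ be a set of indices with $\sigma_s>\sigma_{m+1}$. Then*
$$\sum_{s\in\mathcal I}\sigma_s^2\langle\psi_s,N_U\psi_s\rangle\le\delta_m(A)^2\Big(1+\sum_{s\in\mathcal I}\frac{\sigma_{m+1}^2}{\sigma_s^2-\sigma_{m+1}^2}\Big).$$

**Proof** For $s\in\mathcal I$, let $Y_s$ have entries $v_s(i)\langle w_r,x_i\rangle$. Let $D_s$ and $B_s$ have columns $\partial_r\psi_s$ and $\partial_r^*\psi_s$. Then $D_s=\Phi Y_s/\sqrt{\sigma_s}$ and $\Phi^*B_s=\sqrt{\sigma_s}\,Y_s$. Together with the commutation relation, this gives
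$$B_s^*D_t=\sqrt{\sigma_s/\sigma_t}\;Y_s^\top Y_t,\qquad B_s^*B_t=\mathbf 1_{s=t}I+(D_s^*D_t)^\top.\tag{6}$$
By hypothesis, the columns of $Y_s$ are orthogonal to $v_1,\dots,v_m$. With $E=A-A_m$, we therefore have $\sigma_sD_s^*D_s=Y_s^\top EY_s$.

Put $g_s=\|D_s\|_2^2$. By (6),
$$\sigma_sg_s\le\sigma_{m+1}\|B_s^*D_s\|_2\le\sigma_{m+1}\sqrt{g_s(1+g_s)},$$
so $g_s\le\sigma_{m+1}^2/(\sigma_s^2-\sigma_{m+1}^2)$. Since $\|D_s^*D_t\|_2\le\sqrt{g_sg_t}$, the block row $(B_s)_{s\in\mathcal I}$ has squared norm at most $1+\sum_sg_s$.

Let $X=\sum_s\sigma_s^2\|D_s\|_F^2$ be the sum to be bounded. Then $X=\langle E,\sum_s\sigma_sY_sY_s^\top\rangle$. By Cauchy–Schwarz and (6),
$$X^2\le\|E\|_F^2\sum_{s,t}\sigma_t^2\|B_s^*D_t\|_F^2\le\|E\|_F^2\Big(1+\sum_sg_s\Big)X.\qquad\blacksquare$$

**Corollary 4** *Suppose $\delta_k(A)=1$. Let $0<\alpha\le1$ and $\mathcal I=\{s:\sigma_s>\alpha\}$. There is a subspace $U_0$ of dimension at most $(2k/\alpha)^C$ with*
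$$\sum_{s\in\mathcal I}\sigma_s^2\langle\psi_s,N_{U_0}\psi_s\rangle\le1+\alpha.$$
*For every $U\supseteq U_0$, the operator $\Theta=\sum_{s\in\mathcal I}\sigma_s(I-P_U)\psi_s\psi_s^*(I-P_U)$ has rank at most $k+\alpha^{-2}$ and satisfies*
$$\|\Theta\|_F^2\le1+\alpha,\qquad\|(A-\widetilde A_U)_k\|_F\le\|\Theta\|_F+\alpha\sqrt k.\tag{7}$$

**Proof** We have $|\mathcal I|\le k+\alpha^{-2}$ and $\sigma_{m+1}^2\le1/(m-k)$. Apply Lemma 3 with the least $m$ such that $\alpha^2(m-k)\ge1+(k+\alpha^{-2})/\alpha$. There are at most $m^2$ centroids.

Next, $\|\Theta\|_F^2\le\sum_{\mathcal I}\sigma_s^2\|(I-P_U)\psi_s\|^2\le1+\alpha$. Finally, $(I-P_U)T(I-P_U)-\Theta$ is SPSD with spectral norm at most $\alpha$. $\blacksquare$

## 5. Landmark Selection in a Subspace

We now replace the subspace by finitely many landmarks. The bound must not depend on the diameter of the data or on $\sigma_1/\delta_k$. We use the following result of Dolbeault, Krieg and Ullrich (2023, Theorem 1).

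**Theorem 5** *For every SPSD matrix $A$ and every $m\ge1$, some set of at most $Cm$ columns gives a Nyström approximation with $\|A-\widetilde A\|_2\le m^{-1}\sum_{j>m}\sigma_j(A)$.*

This is their theorem for the reproducing kernel $A$ on $\{1,\dots,n\}$ with counting measure. Indeed, $\|A-\widetilde A\|_2$ is the largest squared $\ell_2$ norm of a function in the unit ball that vanishes at the selected indices. Together with (2), it recovers $\Gamma_1\le1$ for every kernel.

### 5.1 Points in a Ball

**Lemma 6** *If the points of a weighted Gaussian matrix $A$ lie in a ball of radius $R>0$ in $\mathbb R^D$, then*
$$\sum_{j>k}\sigma_j(A)\le2^{\lceil2R^2\rceil+1}kD\,\sigma_{k+1}(A).$$

**Proof** Center the ball at zero. Put $G_{ij}=\langle x_i,x_j\rangle$, $g_i=b_ie^{-|x_i|^2/2}$ and $h=1/\lceil2R^2\rceil$. For $0\le s\le1$, let $A(s)_{ij}=g_ig_je^{sG_{ij}}$. Comparing power series and using the Schur product theorem,
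$$A(s)\preceq A,\qquad A(s)\preceq A(s-h)+h\,G\circ A(s)\quad(s\ge h).$$
Let $t(s)=\sum_{j>k}\sigma_j(A(s))$. The matrix $A(s-h)_k+hG\circ A(s)_k$ has rank at most $k+kD$. The rest of the last right-hand side is SPSD, with trace at most $t(s-h)+t(s)/2$. Hence
$$t(s)\le kD\,\sigma_{k+1}(A)+t(s-h)+t(s)/2.$$
Iterate from $t(0)=0$. $\blacksquare$

### 5.2 Finding One Landmark

If the top eigenvalue carries a substantial part of the Frobenius norm, then a single landmark captures a substantial part of that eigenvalue. This holds in any dimension.

**Lemma 7** *Let $A$ be a weighted Gaussian matrix, and let $L=1+\log(\|A\|_F^2/\sigma_1^2)$. Some point $z$ satisfies $\sum_ib_i^2\kappa(x_i,z)^2\ge e^{-CL^2}\sigma_1$.*

**Proof** We reweight the points and widen the bandwidth until the matrix is nearly of rank one, and then apply Lemma 3.

Let $v$ be the positive unit leading eigenvector. Draw indices independently from $\nu_i=v_i^2$, and write
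$$H_{ij}=\frac{A_{ij}}{\sigma_1v_iv_j}=\exp(\langle x_i,x_j\rangle+h_i+h_j).$$
Then $\mathbb EH=1$ and $1+\mathbb EH^2\le e^L$. Set $q=\lceil1200L\rceil$ and $\tau=q^{-2}$. Hölder's inequality gives $\mathbb EH^{1/q}\ge e^{-L}$.

Let bars denote averages over $q$ independent indices. By Jensen's inequality,
$$\mathbb E\exp(\langle x_i,\bar x\rangle+h_i+\bar h)=\mathbb E_i\big(\mathbb E_jH_{ij}^{1/q}\big)^q\ge e^{-qL}.$$
Cauchy–Schwarz for the SPSD kernel $\exp(\langle x,x'\rangle+h+h')$ now gives
$$\mathbb E\prod_{a,b\le q}H_{i_aj_b}^\tau=\mathbb E\exp(\langle\bar x,\bar x'\rangle+\bar h+\bar h')\ge e^{-2qL}.$$
Put $F=\min(H^\tau,1)$, entrywise. The arithmetic–geometric mean inequality gives $\mathbb E\prod\max(H_{i_aj_b},1)^{2\tau}\le e^L$. Another application of Cauchy–Schwarz yields $\mathbb E\prod F_{i_aj_b}\ge e^{-5qL}$.

Reveal $j_1,\dots,j_q$ in order, and let $m_b=\mathbb E_i\prod_{c\le b}F_{ij_c}$. This sequence decreases from $m_0=1$, and $\mathbb Em_q^q\ge e^{-5qL}$. Therefore
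$$\Pr[m_q\ge e^{-6L}]\ge e^{-6qL}.$$
Call step $b$ *good* if $m_{b-1}\ge e^{-6L}$ and $m_b\ge0.99m_{b-1}$. On the displayed event, at most $600L\le q/2$ steps are not good. If every step were good with conditional probability at most $e^{-14L}$, the event would have probability at most $2^qe^{-7qL}<e^{-6qL}$.

So, after some history, the good choices of $j_b$ have measure greater than $e^{-14L}$. Let $\nu^{(1)}$ be $\nu$ conditioned on those choices, and let $\nu^{(2)}_i\propto\nu_i\prod_{c<b}F_{ij_c}$. Both probability measures are at most $e^{14L}\nu$, and $\mathbb E_{\nu^{(1)}\otimes\nu^{(2)}}H^\tau\ge0.99$. Since the entrywise power $H^\tau$ is SPSD, one of the two measures, say $\nu'$, satisfies $\mathbb E_{\nu'\otimes\nu'}H^\tau\ge0.99$. By Jensen's inequality, also $\mathbb E_{\nu'\otimes\nu'}H^{2\tau}\le e^{29L\tau}\le1.01$.

The matrix $A'_{ij}=\sqrt{\nu_i'\nu_j'}H_{ij}^\tau$, restricted to the support of $\nu'$, is weighted Gaussian on the points $\sqrt\tau x_i$. It has $\sigma_1(A')\ge0.99$ and $\delta_1(A')^2\le0.03$. Let $\sqrt\tau z$ be its centroid from Lemma 3 with $m=1$. Translate this point to zero and take $U=\{0\}$. The lemma gives $\langle\psi_1,N_U\psi_1\rangle\le0.04$. The Nyström approximation of $A'$ from this one landmark thus has trace at least $0.9$.

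In the original coordinates, this trace is $\mathbb E_{\nu'}f_i^\tau$, where
$$f_i=\exp(2h_i+2\langle x_i,z\rangle-|z|^2)=\frac{b_i^2\kappa(x_i,z)^2}{\sigma_1\nu_i}.$$
Hence $\mathbb E_\nu f_i\ge e^{-14L}\,0.9^{1/\tau}$, as required. $\blacksquare$

The next lemma shows that a very large eigenvalue must come from a small ball of large mass.

**Lemma 8** *Let $A$ be weighted Gaussian in $\mathbb R^D$ with $\delta_k(A)\le1$, and let $r^2=\log(8k)$. If every ball of radius $r$ about a data point has mass at most $128k^2$, then $\|A\|_F\le\exp(C\log^2(2kD))$.*

**Proof** We may assume $\sigma_1\ge1$, so that $\|A\|_F\le\sqrt{k+1}\,\sigma_1$. Translate the point of Lemma 7 to zero, and put $g_i=b_ie^{-|x_i|^2/2}$. Then $\sum g_i^2\ge\gamma\sigma_1$, where $\gamma=\exp(-C\log^2(2k))$.

Each unit cube has mass at most $e^{D/2}\sigma_1$. By (3), the points with $|x_i|>R$ contribute at most $e^{-R^2/2}5^De^{D/2}\sigma_1$ to this sum. Discard them, taking $R^2=5D+2\log(2/\gamma)$. The remaining sum $S$ is at least $\gamma\sigma_1/2$, so it suffices to bound $S$.

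Let $\nu_i=g_i^2/S$ and $B(\tau)_{ij}=\sqrt{\nu_i\nu_j}\,\kappa(x_i,x_j)^\tau$ for $0<\tau\le1$. These matrices have trace one. The matrix $SB(\tau)$ is obtained from $(g_ig_je^{\tau\langle x_i,x_j\rangle})\preceq A$ by multiplying on both sides by a diagonal contraction. Thus $\sigma_{k+1}(B(\tau))\le1/S$.

Put $t(\tau)=\sum_{j>k}\sigma_j(B(\tau))$. Choose a power of two $\tau_0$ with $1/4<\tau_0R^2\le1/2$. Lemma 6 gives $t(\tau_0)\le4kD/S$.

The features of $\kappa^{2\tau}$ are the tensor squares of those of $\kappa^\tau$. Projecting both factors onto the leading $k$-dimensional eigenspace shows that $\sum_{j>k^2}\sigma_j(B(2\tau))\le2t(\tau)$. Hence $t(2\tau)\le2t(\tau)+k^2/S$, and
$$t(1)\le4R^2(4kD+k^2)/S.$$
If $t(1)>1/2$, this bounds $S$. Otherwise,
$$\sum_{i,j}\nu_i\nu_je^{-|x_i-x_j|^2}=\|B(1)\|_F^2\ge\frac1{4k}.$$
Pairs at distance greater than $r$ contribute at most $1/(8k)$. So some ball of radius $r$ about a data point has $\nu$-measure at least $1/(8k)$, which gives $S\le1024k^3$. $\blacksquare$

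### 5.3 Arbitrary Point Sets

**Theorem 9** *Let $A$ be weighted Gaussian in dimension at most $D$, where $D\ge1$, and suppose $\delta_k(A)\le1$. For $0<\alpha\le1$, there is a set $Z$ of at most $\exp(C\log^3(2kD/\alpha))$ landmarks with $\|A-\widetilde A_Z\|_2\le\alpha$.*

**Proof** Put $\ell=\log(2kD/\alpha)$. We split the points into groups and glue.

*Heavy balls.* Call a data point heavy if its ball violates the hypothesis of Lemma 8. Suppose $k+1$ heavy points are pairwise more than $6r$ apart. Let $f_1,\dots,f_{k+1}$ be the mass-weighted averages of $\phi(x_i)$ over their balls. Then $T\succeq\mu\sum f_af_a^*$ for some $\mu>128k^2$. The Gram matrix of the $f_a$ has diagonal entries at least $(8k)^{-2}$ and other entries in $[0,(8k)^{-8}]$. Gershgorin's theorem gives $\sigma_{k+1}(A)>1$, a contradiction.

The heavy points are therefore covered by $k$ balls of radius $6r$. Lemma 6 and Theorem 5 approximate the resulting groups with total error $\alpha/3$, using $e^{O(\ell)}$ landmarks. By Lemma 8, the matrix of the remaining points has Frobenius norm $e^{O(\ell^2)}$.

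*Peeling.* Let $B$ be the matrix of the points currently remaining, and let $f=\|B\|_F$. Stop if $\|B\|_2\le\alpha/3$. Otherwise $f^2\le(k+9/\alpha^2)\|B\|_2^2$. Translate the point of Lemma 7 to zero and put $g_i=b_ie^{-|x_i|^2/2}$. Then $\sum g_i^2\ge\gamma f$, where $\gamma=e^{-C\ell^2}$. Define
$$d_i=\sum_jg_j^2e^{2\langle x_i,x_j\rangle},\qquad S=\{i:d_i\le2f/\gamma\}.$$
Since $\sum g_i^2d_i=f^2$, we have $\sum_{i\in S}g_i^2\ge\gamma f/2$. The submatrix on $S$ dominates $(g_ig_j)_{i,j\in S}$, so its Frobenius norm is at least $\gamma f/2$. Remove $S$ as a new group. This multiplies $f^2$ by at most $1-\gamma^2/4$, so the process stops within $J=e^{O(\ell^2)}$ steps.

*Approximating a peeled group.* By the row-sum bound, $(g_ig_je^{2\langle x_i,x_j\rangle})_{i,j\in S}$ has spectral norm at most $2f/\gamma$. Project the group's features onto the tensors of degree at most $m$. Comparing power series, the residual has spectral norm at most $2^{1-m}f/\gamma$. This is strictly less than $\alpha/(3J)$ for some $m=O(\ell^2)$.

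This projection can be approached using $\binom{D+m}{m}\le(D+1)^m$ landmarks. Choose interpolation nodes $\zeta$ for the polynomials of degree at most $m$. For each multi-index $a$ with $|a|\le m$, there are coefficients with $\sum_\zeta c_\zeta\zeta^b=\mathbf 1_{a=b}$ for all $|b|\le m$. As $t\to0$, the vector
$$t^{-|a|}\sum_\zeta c_\zeta e^{t^2|\zeta|^2/2}\phi(t\zeta)$$
converges to a nonzero multiple of the basis tensor indexed by $a$. For small $t$, the landmarks $t\zeta$ thus give error at most $\alpha/(3J)$. Gluing completes the proof. $\blacksquare$

**Proof of Theorem 2** If $\delta_k(K)=0$, at most $k$ columns give zero error. Otherwise rescale the matrix so that $\delta_k(K)=1$, and put $\alpha=\varepsilon/(3\sqrt k)$. Take $U_0$ from Corollary 4 and apply Theorem 9 to $\widetilde K_{U_0}\preceq K$. By (7),
$$\|(K-\widetilde K_Z)_k\|_F\le\sqrt{1+\alpha}+2\alpha\sqrt k\le1+\varepsilon.$$
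The second assertion follows from (2). $\blacksquare$

For $1\le p<2$ we have $\delta_{k+m}(K)\le m^{1/2-1/p}\|K-K_k\|_{S_p}$. Theorem 2, with rank $k+m$ and $\varepsilon=1$, therefore gives
$$\|(K-\widetilde K_Z)_k\|_{S_p}\le2(k/m)^{1/p-1/2}\|K-K_k\|_{S_p}.$$
Letting $m\to\infty$ in (2) proves $\Gamma_p\le1$ in this range.

## 6. Analysis of the Optimal Constant

It remains to prove $\Gamma_2\le\sqrt{1+c_*}$. We decompose the moment tensors of the residual according to which groups of factors split off with bounded rank. Symmetry then forces most of the residual into small eigenvalues, which the SVD cannot remove either.

### 6.1 A Decomposition of Tensors

Fix a free ultrafilter on $\mathbb N$, and take all limits of sequences along it. Let $\Lambda$ be a finite set of labels, each carrying a sequence of real Hilbert spaces. Bounded sequences in their tensor product, modulo null sequences, form a Hilbert space $\mathcal H$, the ultraproduct. Call a sequence of subspaces *finite* if its dimensions are bounded.

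Let $B\subseteq\Lambda$, and let $\mathcal L$ be a finite subspace of the product of the factors in $B$. Projecting those factors onto $\mathcal L$ defines an orthogonal projection $p_{\mathcal L}$ on $\mathcal H$. These projections form an increasing net, so they converge strongly to a projection $e_B$. Its range is the closure of the tensors of bounded rank across the cut $B\mid B^c$. In particular, $e_B=e_{B^c}$.

**Lemma 10** *There is an orthogonal decomposition $\mathcal H=\bigoplus_\pi\mathcal H_\pi$ over the partitions of $\Lambda$ such that $e_B$ is the identity on $\mathcal H_\pi$ if $B$ is a union of blocks of $\pi$, and is zero on it otherwise.*

**Proof** Projections for disjoint sets commute. By taking complements, so do those for nested sets. Given $B$ and $B'$, let $B_1,\dots,B_4$ be the intersections of $B$ or $B^c$ with $B'$ or $B'^c$. We claim that $e_{B'}(I-e_{B_a})e_B=0$ for each $a$.

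It suffices to test this on product tensors $f\otimes g$ and $f'\otimes g'$ across the two cuts, with all four factors of norm at most one. View each factor as a matrix between the two sets $B_a$ that it involves. The inner product is then the trace of a cyclic product of four matrices. It is bounded by the spectral norm of any one of them times the Frobenius norms of the others.

Say $B_a\subseteq B$; the other case uses $g$ in place of $f$. The singular vectors of $f$ on the $B_a$ side with singular value above $\beta$ span a finite subspace. Once $\mathcal L$ contains that subspace, $(I-p_{\mathcal L})f$ has spectral norm at most $\beta$. Letting $\beta\to0$ proves the claim.

The range of $\prod_ae_{B_a}$ lies in the ranges of both $e_B$ and $e_{B'}$. The claim therefore gives $e_{B'}e_B=\prod_ae_{B_a}$, so all the projections commute. On each joint eigenspace, the sets with $e_B=I$ are closed under complement and intersection. They are thus the unions of the blocks of a partition. $\blacksquare$

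### 6.2 The Sharp Subspace Bound

**Theorem 11** *For every $k\ge1$ and $\varepsilon>0$ there is a $D$ with the following property. Every weighted Gaussian matrix $A$ with $\delta_k(A)=1$ admits a subspace $U$ of dimension at most $D$ such that*
$$\|(A-\widetilde A_U)_k\|_F^2\le c_*+\varepsilon.$$

**Proof** Otherwise there is a sequence of matrices whose $t$th member violates the bound for every subspace of dimension at most $t$. We suppress the index $t$. Fix $0<\alpha\le k^{-1/2}$, and take $U_0$ and $\mathcal I$ from Corollary 4.

*Step 1: choosing the subspace.* On $U_0^\perp$, consider the SPSD matrix
$$G_{rr'}=\sum_{s\in\mathcal I}\sigma_s^2\langle\partial_r\psi_s,\partial_{r'}\psi_s\rangle.$$
Its trace is at most $2$, so the limits of its ordered eigenvalues are summable. Add a sufficiently large fixed number of its leading eigenvectors to $U_0$. The resulting finite subspace $U$ has the following property: on every finite $U'\subset U^\perp$, the limiting trace of $G$ is at most $\alpha^2$.

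Let $D$ bound $\dim U$, and put $R=A-\widetilde A_U$. Take $\Theta$ from Corollary 4, and write $h=\lim\|R_k\|_F$ and $\theta=\lim\|\Theta\|_F$. By (2) and (7),
$$\theta\le\sqrt2,\qquad h\le\theta+\alpha\sqrt k,\qquad\|R\|_F^2\le\|R_k\|_F^2+1\le9.\tag{8}$$

Let $J=\lceil\alpha^{-2}\rceil$. For finite $U'\subset U^\perp$, let $Q$ project onto the tensors of degree at most $J$ in $U^\perp$ and degree zero in $U'$. It commutes with $P_U$. Markov's inequality for the two degrees gives
$$\lim\|(I-Q)\Theta\|_F^2\le\lim\sum_{s\in\mathcal I}\sigma_s^2\|(I-Q)\psi_s\|^2\le2/J+\alpha^2.$$
Consequently, for every such $U'$,
$$\lim\|\Theta-Q\Theta Q\|_F\le4\alpha.\tag{9}$$

*Step 2: localizing within $U$.* Write $x_i=u_i+y_i$ and $g_i=b_ie^{-|y_i|^2/2}$. Then
$$R_{ij}=\kappa(u_i,u_j)H_{ij},\qquad H_{ij}=g_ig_j\big(e^{\langle y_i,y_j\rangle}-1\big),$$
and $H$ is SPSD. Group the points by the unit cube containing $u_i$. Call a cube $c$ light if its diagonal block has $\|R_{cc}\|_F\le\eta$, and heavy otherwise. There are at most $9/\eta^2$ heavy cubes.

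We have $\|H_{cc}\|_F\le e^{D/2}\|R_{cc}\|_F$ and, by positive semidefiniteness, $\|H_{cc'}\|_F^2\le\|H_{cc}\|_F\|H_{c'c'}\|_F$. By (3), the submatrix of $R$ on all light cubes has spectral norm at most $5^De^{D/2}\eta$.

Let $T'$ be the contribution of the points in heavy cubes to $(I-P_U)T(I-P_U)$. Then $\|T'\|_F\le3$. The trace of $\Theta$ is bounded, so a sufficiently small fixed $\eta$ gives
$$\|\Theta\|_F^2\le\langle\Theta,(I-P_U)T(I-P_U)\rangle\le\langle\Theta,T'\rangle+\alpha.\tag{10}$$

From now on, sums over points include only the heavy cubes. For $j\ge2$, define
$$M_j=\sum_ig_i^2\,\phi(u_i)\otimes\phi(u_i)\otimes y_i^{\otimes j},$$
and label its factors $0,0',1,\dots,j$. For $a,b\ge1$, the block of $T'$ of degrees $(a,b)$ in $U^\perp$ is $M_{a+b}/\sqrt{a!\,b!}$. Each $M_j$ is thus a bounded sequence, and its ultraproduct norm satisfies
$$\sum_{j\ge2}\frac{2^j-2}{j!}\|M_j\|^2\le h^2+1.\tag{11}$$

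We claim that $e_{\{0\}}M_j=e_{\{0'\}}M_j=M_j$. Let $\mathcal L$ be spanned by the features of a $\beta$-net of the heavy cubes. This subspace is finite, and $\|(I-p_{\mathcal L})\phi(u_i)\|\le\beta$. Applying $I-p_{\mathcal L}$ to factor $0$ of one cube's contribution to $T'$ leaves Frobenius norm at most $\beta\|H_{cc}\|_F\le3e^{D/2}\beta$. Sum over the heavy cubes and let $\beta\to0$. The argument for $0'$ is the same.

Lemma 10 now gives an orthogonal decomposition $M_j=\sum_\pi M_\pi$ over the partitions of $[j]=\{1,\dots,j\}$, with $0$ and $0'$ always forming their own blocks.

*Step 3: the part visible at bounded rank.* Let $\mathcal P_j$ be the set of partitions of $[j]$ without singletons, and let $M_j^\circ=\sum_{\pi\in\mathcal P_j}M_\pi$. Write $|\pi|$ for the number of blocks, and define
$$X=\sum_{j\ge2}\sum_{\pi\in\mathcal P_j}\frac{2^{|\pi|}-2}{j!}\|M_\pi\|^2,\qquad Y=\sum_{j\ge2}\sum_{\pi\in\mathcal P_j}\frac{2^j-2^{|\pi|}}{j!}\|M_\pi\|^2.$$
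By (11), $X+Y\le h^2+1$.

Let $y_i'$ be the component of $y_i$ orthogonal to $U'$. Passing from $T'$ to $QT'Q$ keeps the blocks with $a,b\le J$ and replaces $y_i$ by $y_i'$. As $U'$ increases, the modified $M_j$ converges to $\prod_{r\le j}(I-e_{\{r\}})M_j=M_j^\circ$.

The $(a,b)$ block of $\Theta$ has bounded rank, so it is fixed by $e_{\{0\}\cup[a]}$. Its inner product with $M_{a+b}^\circ$ therefore involves only $e_{[a]}M_{a+b}^\circ$. By symmetry of $M_j$,
$$\sum_{a,b\ge1}\frac{\|e_{[a]}M_{a+b}^\circ\|^2}{a!\,b!}=\sum_{j\ge2}\frac1{j!}\sum_{\emptyset\ne B\subsetneq[j]}\|e_BM_j^\circ\|^2=X.$$
Now (9), (10) and Cauchy–Schwarz give $\theta^2\le\theta\sqrt X+13\alpha$. Hence
$$\theta^2\le X+26\alpha.\tag{12}$$

*Step 4: log-convexity for pairings.* By symmetry, all partitions of $[2m]$ into pairs have the same value $q_m=\|M_\pi\|^2$. We show that
$$q_m^2\le q_{m-1}q_{m+1}\qquad(m\ge2).\tag{13}$$
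For finite $U'\subset U^\perp$ and finite $\mathcal L\subset(U^\perp)^{\otimes2}$, put
$$\omega_{ii'}=g_i^2g_{i'}^2\kappa(u_i,u_{i'})^2\ge0,\qquad\xi_{ii'}=\big\langle p_{\mathcal L}(y_i'\otimes y_i'),\,p_{\mathcal L}(y_{i'}'\otimes y_{i'}')\big\rangle.$$
Take the limit along the sequence, and then let $U'$ and $\mathcal L$ increase. Both
$$\sum_{i,i'}\omega_{ii'}\xi_{ii'}^m\qquad\text{and}\qquad\sum_{i,i'}\omega_{ii'}\langle y_i',y_{i'}'\rangle^2\xi_{ii'}^{m-1}$$
converge to $q_m$. Indeed, they converge to the squared norms of the components of $M_{2m}^\circ$ in which $m$, respectively $m-1$, prescribed disjoint pairs are blocks. In the second case the last two labels must also form a block, because singletons are excluded.

Both sums are moments of $\xi$ under nonnegative weights. Cauchy–Schwarz, applied to the first for odd $m$ and to the second for even $m$, proves (13).

*Step 5: proving $X\le c_*Y$.* If $\pi\in\mathcal P_j$ has $m$ blocks and is not a pairing, then $j\ge2m+1$. The ratio of its coefficients in $X$ and $Y$ is at most
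$$\frac{2^m-2}{2\cdot4^m-2^m}\le\frac1{14}<c_*.$$
There are $(2m)!/(2^mm!)$ pairings of $[2m]$. The total contribution of all pairings to $c_*Y-X$ is therefore
$$\sum_{m\ge1}\frac{a_mq_m}{2^mm!},\qquad a_m=c_*(4^m-2^m)-(2^m-2).$$
The coefficient $a_m$ is a convex quadratic in $2^m$, with roots in $(2,4)$ and $(8,16)$. So it is negative exactly for $m=2,3$.

If $q_2=0$, then (13) gives $q_3=0$, and the sum is nonnegative. Otherwise (13) shows that every $q_m$ is positive and dominates the geometric sequence $b(2\lambda)^m$ that agrees with it at $m=2,3$. The sum is then at least
$$b\sum_{m\ge1}\frac{a_m\lambda^m}{m!}=b\big[c_*(e^{4\lambda}-e^{2\lambda})-(e^\lambda-1)^2\big],$$
which is nonnegative by (4). Thus $X\le c_*Y$.

Combining this with (8), (11) and (12),
$$h^2\le X+C\alpha\sqrt k\le\frac{c_*}{1+c_*}(h^2+1)+C\alpha\sqrt k.$$
For small $\alpha$ this gives $h^2<c_*+\varepsilon$. But $U$ has bounded dimension, so the choice of the sequence forces $h^2\ge c_*+\varepsilon$. This is a contradiction. $\blacksquare$

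**Completion of the proof of Theorem 1** Rescale so that $\delta_k(K)=1$, and take $U$ from Theorem 11. Apply Theorem 9 to $\widetilde K_U$ with $\alpha=\varepsilon/\sqrt k$, where $0<\varepsilon\le1$. The number of landmarks depends only on $k$ and $\varepsilon$, and (2) gives
$$\|K-\widetilde K_Z\|_F^2\le1+\big(\sqrt{c_*+\varepsilon}+\varepsilon\big)^2.$$
Letting $\varepsilon\to0$ matches the lower bound of Section 3.2. $\blacksquare$

## 7. Conclusion

We determined the best approximation factor available to the Nyström method with a data-independent number of landmarks. Among the kernels (1), free placement removes the column-sampling barrier only for the Gaussian. It does so up to and including the Frobenius norm, where the unavoidable loss relative to the SVD is about 4.4%.

Our constructions use eigenvectors of $K$ and nearly coincident landmarks, and their constants are large. It remains open whether polynomially many landmarks in $k$ give a constant Frobenius factor, and whether they can be found by a stable algorithm in time linear in $n$.
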